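# Dempster-Shafer Belief Networks From Data by Node Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek [8] carried the structure-recovery method of Spirtes, Glymour and Scheines [15] over to Dempster-Shafer (DS) theory. His main result says that, if a belief distribution is represented by some directed acyclic graph (dag), then an adjacency test and a head-to-head test yield exactly the dags representing it. This paper gives a short, self-contained proof. Its one substantial step is that a childless node of one candidate dag can be deleted from every candidate without changing the d-separations among the other nodes. No trail is transferred between dags, no edge is reversed, and no further orientation rule is needed. We also show that the p-d-separation theorem, on which the original proof rests, fails on four nodes, and we prove a corrected version.

**Keywords:** belief network; d-separation; Markov equivalence; moral graph; partially oriented graph.

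## 1 Introduction

Whether a dag represents a distribution is a global question, since it involves all trails and all conditioning sets. The final theorem of [8], named there as the main result, reduces it to conditions on pairs and triples of nodes. This is Theorem 5 below.

The difficulty is graphical. One must show that dags with the same adjacencies and the same unbridged head-to-head meetings have the same d-separations. This is the equivalence theorem of Verma and Pearl [16, 17] and Frydenberg [4]. We prove it rather than cite it, by deleting nodes until both dags lead to the same undirected separation problem. Theorems 1–5 form the whole proof and use no outside result.

Section 2 fixes the definitions, and Section 3 proves the standard moral graph test. Section 4 discusses earlier proofs. Section 5 gives the removal argument, and Section 6 derives the main result. Section 7, which the main proof does not need, refutes and repairs the theorem on p-d-separation. Section 8 concludes.

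## 2 Formal Definitions

Let $V$ be a finite set of variables, also used as nodes. Throughout, $J,K,L$ are disjoint subsets of $V$, and $W=J\cup K\cup L$.

For a dag $D$, we write $D[A]$ for the subgraph induced on $A$, and $D-s$ for the result of deleting the node $s$. A node without children is *terminal*. The set $\mathrm{An}_D(A)$ consists of all nodes with a directed path, possibly of length zero, into $A$.

**Definition 1.** Two edges $\{a,b\}$, $\{b,c\}$ are *bridged* if $a$ and $c$ are adjacent. A *vee* is an unbridged pair $a\to b\leftarrow c$ with $a\ne c$. Two dags on $V$ are *similar* if they have the same adjacencies and the same vees.

**Definition 2.** A *trail* is a sequence of nodes in which consecutive nodes are adjacent. An inner node is *head-to-head* if both of its links on the trail point at it. The trail is *active* given $L$ if its head-to-head nodes lie in $\mathrm{An}_D(L)$ and its other nodes lie outside $L$. If no trail from $J$ to $K$ is active, $L$ *d-separates* $J$ from $K$, written $I(J,K|L)_D$.

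A trail may revisit a node, and the conditions then apply to each visit. The proof of Theorem 1 shows that forbidding repetitions gives the same relation.

**Definition 3** [8]. Let $Bel$ be a DS belief distribution on $V$, with marginalization $\downarrow$ and Dempster's rule $\oplus$. A conditional $Bel^{\downarrow U|L}$ is a pseudo-belief function whose combination with $Bel^{\downarrow L}$ is $Bel^{\downarrow U}$. The sets $J,K$ are *independent given* $L$ if
$$Bel^{\downarrow W}=Bel^{\downarrow J\cup L|L}\oplus Bel^{\downarrow K\cup L|L}\oplus Bel^{\downarrow L}.$$

The main proof uses no property of this relation. For two examples we need the fact that it is ordinary conditional independence when $Bel$ is a probability distribution $P$. Indeed, $\oplus$ multiplies Q-functions up to normalization. So the Q-function of the right side vanishes on sets with more than one element. On singletons it equals $P(x_J,x_L)P(x_K,x_L)/P(x_L)$, read as $0$ when $P(x_L)=0$.

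## 3 Prerequisites: The Moral Graph Test

**Definition 4.** The *moral graph* of a dag is the undirected graph that joins two nodes when they are adjacent or have a common child. The *test graph* $M_D(W)$ is the moral graph of $D[\mathrm{An}_D(W)]$.

The moral graph is determined by the adjacencies and the vees. Hence:

> (∗) If $D$ and $D'$ are similar, then for every $A\subseteq V$ the dags $D[A]$ and $D'[A]$ are similar and have the same moral graph.

The following textbook criterion is due to Lauritzen, Dawid, Larsen and Leimer [10]. It concerns a single dag, and we include the usual proof.

**Theorem 1.** $I(J,K|L)_D$ holds iff every path from $J$ to $K$ in $M_D(W)$ meets $L$.

*Proof.* Put $A=\mathrm{An}_D(W)$.

Take an active trail from $J$ to $K$. From any of its nodes, following arrows along the trail leads to an endpoint or a head-to-head node. So the trail lies in $A$. Strike out its head-to-head visits. The remaining nodes avoid $L$, and consecutive ones are equal or joined in $M_D(W)$.

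Conversely, take a path from $J$ to $K$ in $M_D(W)$ avoiding $L$. Inserting common children gives a trail in $D[A]$ from $J$ to $K$ whose visits to $L$ are all head-to-head. Among all such trails, choose one with the fewest head-to-head visits.

Suppose it has a head-to-head node $v\notin\mathrm{An}_D(L)$. Since $v\in A$, a directed path avoiding $L$ leads from $v$ to $J$ or to $K$, say to $K$. Following the trail from $J$ to $v$ and then this path gives fewer head-to-head visits, a contradiction. So the trail is active.

Finally, cutting out the stretch between two visits to a node keeps all visits to $L$ head-to-head and does not increase the number of head-to-head visits. So the trail can be chosen without repetitions. ∎

## 4 Proofs of Equivalence in Literature

### 4.1 Proofs by Transfer of Trails

Verma and Pearl [17, Appendix] choose an active trail that is extremal in two respects and argue that it stays active in a similar dag. They use one induction on its head-to-head nodes and another on the paths from those nodes to $L$. Koller and Friedman [9, Chapter 3 exercises] outline a version that classifies the triangles on a minimal active trail. Kłopotek [7, 8] transfers trails through a partially oriented graph, after three additional orientation rules. Meek and Sadeghi [13] have recently extended the equivalence theorem to a large class of mixed graphs by means of inducing walks.

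### 4.2 Proofs by Edge Reversal

An edge $x\to y$ is *covered* if the parents of $y$ are exactly $x$ and the parents of $x$. Chickering [2] showed that equivalent dags are connected by reversals of covered edges. He takes the equivalence theorem as known, but his argument can be turned into a proof of it, the simplest earlier proof known to us. It has three steps:

1. Find a covered edge on which the dags disagree, by two nested extremal choices and a case analysis.
2. Show that its reversal preserves acyclicity and the vees.
3. Show that its reversal preserves d-separation.

### 4.3 Moral Graphs and Removable Nodes

The moral graph approach to equivalence goes back to Frydenberg [4]; see also Andersson, Madigan and Perlman [1]. We claim no priority for using moral graphs or induction on nodes. These two proofs, and a 2026 treatment by Lauritzen cited in [11, Theorem 6.3], were not available to us for a line-by-line comparison.

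Dor and Tarsi [3], and also [8], delete potential terminal nodes in order to construct a dag. Deletions that preserve the model are studied by Xie and Geng [18] and by Mokhtarian, Akbari, Ghassami and Kiyavash [14]. The closest statement to our Theorem 2 is the characterization of removable nodes in [14, Theorem 5], from which it could be deduced. That paper takes the equivalence theorem as known.

### 4.4 Comparison of the Approaches

Our observation is that one special case of removability has a proof of a few lines and implies the equivalence theorem at once. It replaces all three steps of Section 4.2. Any terminal node outside $W$ will serve, so there is no special edge to find and no chain of reoriented dags to verify. The triangle analysis of Section 4.1 is not needed either.

## 5 An Alternative Proof by Node Removal

**Theorem 2.** Let $D$ and $D'$ be similar, and let $s\notin W$ be terminal in $D'$. Then $I(J,K|L)_D$ iff $I(J,K|L)_{D-s}$.

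*Proof.* We use Theorem 1. Put $A=\mathrm{An}_D(W)$ and $M=M_D(W)$. If $s\notin A$, deleting $s$ does not change the test graph. So let $s\in A$.

In $D$,
$$p\to s\to c\quad\text{implies}\quad p\to c. \tag{1}$$
Indeed, $p$ and $c$ are adjacent, since otherwise $p\to s\leftarrow c$ would be a vee of $D'$ but not of $D$. Acyclicity fixes the direction.

By (1), directed paths can skip $s$, so $\mathrm{An}_{D-s}(W)=A\setminus\{s\}$. Since $s\in A\setminus W$, it has a child $c\in A$. By (1) again, any two parents of $s$ also have the common child $c$. Therefore the test graph of $D-s$ is $M-s$.

By (∗), $M$ is also the moral graph of $D'[A]$, in which $s$ has no child. So the neighbours of $s$ in $M$ are its parents in $D'[A]$, and any two of them are joined in $M$. A path from $J$ to $K$ in $M$ can therefore skip $s$. Thus $L$ meets all such paths in $M$ iff it meets all such paths in $M-s$. ∎

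**Theorem 3.** If $D$ and $D'$ are similar, then $I(J,K|L)_D$ iff $I(J,K|L)_{D'}$.

*Proof.* Use induction on the number of nodes. If either dag has a terminal node $s\notin W$, Theorem 2 lets us delete $s$ from both, since a dag is also similar to itself. The induction hypothesis then applies to $D-s$ and $D'-s$.

Otherwise all terminal nodes of both dags lie in $W$. Every node has a directed path to a terminal node, so $\mathrm{An}_D(W)=\mathrm{An}_{D'}(W)=V$. By (∗) the two test graphs coincide. ∎

## 6 Principles for Recovery of the Dags from Data

The principles of [15, 8] are the following conditions on a dag $D$, given $Bel$.

**Principle I.** Nodes $a,c$ are adjacent iff they are dependent given every $S\subseteq V\setminus\{a,c\}$.

**Principle II.** An unbridged pair of edges $\{a,b\}$, $\{b,c\}$ is a vee iff $a,c$ are dependent given every $S\subseteq V\setminus\{a,c\}$ that contains $b$.

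**Principle III.** For all distinct $a,c$ and all $S\subseteq V\setminus\{a,c\}$, the variables $a,c$ are independent given $S$ iff $I(a,c|S)_D$. Such a dag is said to *represent* $Bel$.

The next theorem and its separating set are from [16, Lemmas 1 and 2].

**Theorem 4.** A dag satisfying Principle III satisfies Principles I and II.

*Proof.* An edge is an active trail given any set. A vee $a\to b\leftarrow c$ is an active trail given any set containing $b$. This proves both "only if" parts.

Now let $a,c$ be non-adjacent, and put $S=\mathrm{An}_D(\{a,c\})\setminus\{a,c\}$. The only nodes of the test graph outside $S$ are $a$ and $c$. They are not joined, because a common child in $S$ would lie on a directed cycle. Hence $S$ d-separates them, which completes Principle I.

If a common neighbour $b$ does not form a vee with $a,c$, then $b$ is a parent of one of them. So $b\in S$, which completes Principle II. ∎

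We can now prove the main result.

**Theorem 5.** Let $\Gamma$ be the set of dags representing $Bel$ according to Principle III, and suppose that there is such a dag. Then $\Gamma$ is exactly the set of dags obtained from $Bel$ by Principles I and II.

*Proof.* Theorem 4 gives one inclusion. For the other, fix $D\in\Gamma$ and let $D'$ satisfy Principles I and II. These principles prescribe the adjacencies and the vees, and $D$ satisfies them too. So $D'$ is similar to $D$. By Theorem 3 they have the same d-separations, and hence $D'\in\Gamma$. ∎

The assumption $\Gamma\neq\emptyset$ is also made in [8], whose proof picks a member of $\Gamma$. It cannot be dropped (compare [17, Example 3.7]). For two independent fair bits and their sum modulo 2, Principles I and II give the dag without edges, which does not represent the distribution.

## 7 When p-d-Separation Fails

In [8] the main result is derived from a "central theorem", which asserts that d-separation can be read from a partially oriented graph (pog) by a rule called p-d-separation. We recall the notions involved.

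**Definition 5.** A *pog of* $D$ is obtained from $D$ by erasing the directions of some edges that belong to no vee. It is *closed* if none of the following rules applies.

- **II$^c$.** If $a\to b$, the edge $\{b,d\}$ is unoriented, and $a,d$ are non-adjacent, orient $b\to d$.
- **IV.** If $\{a,b\}$ is unoriented and a directed path leads from $a$ to $b$, orient $a\to b$.
- **V.** Let $a\to b\leftarrow c$ be a vee, with $d$ adjacent to all three nodes. If $\{b,d\}$ and at least one of $\{a,d\}$, $\{c,d\}$ are unoriented, orient $d\to b$.

In rule V, adjacency of $d$ to $a$ and $c$ is automatic once II$^c$ is exhausted.

Each rule restores a direction of $D$, since the opposite direction would force a cycle or an additional vee. So for $D\in\Gamma$, the graph built in [8] by Principles I and II and these rules is a closed pog of $D$.

**Definition 6** [8]. A *p-trail* is a trail with distinct nodes in a pog $H$. It is *minimal* if no two consecutive links are bridged.

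A node $m$ is a *p-descendant* of $n$ if some minimal p-trail from $n$ to $m$ has no arrow pointing backwards, and $m\to n$ is not in $H$.

A p-trail is *active* given $L$ if each node that is head-to-head on it in $H$ belongs to $L$ or has a p-descendant there, and its other nodes avoid $L$. The statement $I(J,K|L)_H$ means that no minimal p-trail from $J$ to $K$ is active.

The central theorem of [8] claims that $I(J,K|L)_H$ iff $I(J,K|L)_D$. One direction is false.

**Theorem 6.** There is a belief distribution with a representing dag $D$ and resulting pog $H$ such that $I(x,c|a)_H$ holds but $I(x,c|a)_D$ does not.

*Proof.* Let $D$ have the edges
$$x\to a,\qquad b\to a,\qquad a\to c,\qquad b\to c.$$
For every dag there is a discrete probability distribution whose conditional independences are exactly its d-separations [12]. Take such a distribution as $Bel$.

Principle II gives $x\to a\leftarrow b$. Rule II$^c$ then gives $a\to c$, and rule IV gives $b\to c$. So $H=D$.

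The trail $x\to a\leftarrow b\to c$ is active given $\{a\}$. It is not minimal, because its last two links are bridged by $a\to c$. The only other p-trail from $x$ to $c$ is $x\to a\to c$, which is blocked. ∎

Allowing repeated nodes would not help. An active trail cannot use the link $a\to c$, so it must first reach $c$ through the bridged pair $a,b,c$. The proof in [8] overlooks that an active trail need not have an active minimal counterpart.

Theorem 2 gives a correct way to read d-separation from a pog, without the three rules. Following [8], call a node *legitimately removable* if no arrow leaves it and every unbridged pair of edges meeting at it is oriented towards it.

**Theorem 7.** Let $H$ be any pog of $D$. Delete legitimately removable nodes outside $W$, one at a time and in any order, until none is left. In the remaining pog, join the two ends of every vee and erase all directions. Then $I(J,K|L)_D$ iff $L$ meets every path from $J$ to $K$ in the resulting graph.

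*Proof.* Let $s\notin W$ be legitimately removable. Then $s$ is an end of no vee of $D$, and every unbridged pair meeting at $s$ is a vee. So turning all edges at $s$ towards $s$ gives a similar dag in which $s$ is terminal. By Theorem 2 we may pass to $D-s$ and its pog $H-s$.

Let $S$ be the final node set. Every terminal node of $D[S]$ is legitimately removable in $H[S]$, so it lies in $W$. Hence the test graph of $D[S]$ is its whole moral graph, which is the graph described. ∎

The original statement can also be repaired, by one change. Call a p-trail *admissible* if every bridged pair of consecutive links is oriented in $H$ as a fork $u\leftarrow v\to w$. Minimal p-trails are admissible, so the next theorem includes the true direction of the central theorem of [8].

Criteria of this kind are known in terms of definite-status paths; see [5] and [6, Lemma 23]. The first half of the proof uses the triangle analysis of [9]. The second uses the exchange of head-to-head nodes sketched in [8].

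**Theorem 8.** Let $H$ be a closed pog of $D$. Then $I(J,K|L)_D$ iff no admissible p-trail from $J$ to $K$ is active given $L$.

*Proof.* Suppose $D$ has an active trail from $J$ to $K$, and take a shortest one with distinct nodes. Let $u,v,w$ be consecutive on it and bridged, say by $u\to w$ in $D$. The shortcut along this edge must be blocked.

It is not blocked at $w$. If $v\to w$, the role of $w$ is unchanged. If $w\to v$, then $w\notin L$, and acyclicity gives $u\to v$. So $v$ is head-to-head and $w\in\mathrm{An}_D(L)\setminus L$, where either role is allowed.

The role of $u$ must therefore change. This means that the trail contains $x\to u\leftarrow v$ for some $x$, and then $v\to w$ by acyclicity. Thus every bridged pair on the trail is a fork in $D$. In particular, its head-to-head meetings are vees and are oriented in $H$.

The nodes $x,w$ are non-adjacent, since otherwise $x\to w$ would be a shortcut changing no role. As $H$ is closed, II$^c$ gives $u\to w$ in $H$, and IV gives $v\to w$. So the trail is admissible. A shortest directed path in $D$ from a head-to-head node to $L$ is a minimal p-trail, and it supplies the required p-descendant. Hence the trail is active in $H$.

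Conversely, take an active admissible p-trail. It has the same head-to-head nodes in $D$ as in $H$, and each is the centre of a vee $a\to b_0\leftarrow c$. Let $b_0,\dots,b_k$, with $k\geq0$ and $b_k\in L$, be a minimal p-trail with no backward arrow. It has no head-to-head node in $D$, since that would be a vee and would show a backward arrow in $H$. So in $D$ it has the form
$$b_0\leftarrow\dots\leftarrow b_i\to\dots\to b_k$$
for some $i$, and $b_i\in\mathrm{An}_D(L)$.

We show by induction that $a\to b_j\leftarrow c$ for all $j\le i$. Assume this for some $j<i$. The edge $\{b_j,b_{j+1}\}$ points backwards in $D$, so it is unoriented in $H$. In particular $b_{j+1}\neq a,c$. Closure under II$^c$ makes $b_{j+1}$ adjacent to $a$ and $c$. Closure under V makes both of these edges oriented. Closure under IV makes both point at $b_{j+1}$.

Replacing each head-to-head node $b_0$ by its $b_i$ now gives an active trail in $D$, possibly with repeated nodes. ∎

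## 8 Summary and Outlook

The main result of [8] follows from the moral graph test and one deletion step. A node outside the query that is terminal in one candidate dag can be deleted from every candidate. When no such node remains, the candidates have the same test graph. The same step reads d-separation from a pog. The p-d-separation rule of [8] becomes correct once oriented forks are admitted on p-trails.

The proof of Theorem 5 uses nothing specific to belief functions, so it applies to any notion of conditional independence. It does not decide which belief distributions have a representing dag.
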